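# Limits of Change Point Detection in Nonparametric Regression with an Arbitrary Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how small a break in a regression function can be detected when the covariates form an arbitrary deterministic sequence. No test works at every location, so we require detection at all but a fixed fraction of locations. The noise is i.i.d. sub-Gaussian with a known constant. The functions lie in a known Hölder ball ($s\ge p/4$) or periodic Sobolev ball ($s>p/2$) on $[0,1]^p$. We determine the detection threshold for the worst design up to a constant factor, jointly in the sample size, the memory of the test, the permitted delay and the window on which the break is measured. In particular, no test improves, as a function of the sample size, on the exponents in the sensitivity theorem of Avanesov (2019). With a suitable window they are attained for every design. If the alarm is due by the end of the window, the best Hölder rate from $N$ observations is $N^{-2s/(4s+3p)}$, up to a logarithm.

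## 1 Introduction

A break in a regression function is seen by comparing responses at similar covariate values before and after it. Minimax theory for change points usually relies on independent sampling from a distribution that is fixed within each segment; see [12] for densities and [3] for linear models. Real covariates may drift, cluster or never return. Avanesov [1] works with deterministic covariates, and we adopt that setting.

Formally, we observe responses $y_i$ at points $X_i\in[0,1]^p$, $i=1,\dots,N$. For a class $\mathcal F$ of functions of smoothness $s$ we test

$$\mathbb H_0:\quad y_i=f(X_i)+\varepsilon_i\ \text{ for all } i$$

against

$$\mathbb H_1:\quad y_i=f_1(X_i)+\varepsilon_i\ \text{ for } i<\tau,\qquad y_i=f_2(X_i)+\varepsilon_i\ \text{ for } i\ge\tau,$$

where $f,f_1,f_2\in\mathcal F$. As in [1], a break is measured by its *observed extent* on the window $W_\tau=\{\tau,\dots,\tau+n-1\}$:

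$$\mathfrak B_n^2=\frac1n\sum_{i\in W_\tau}\big(f_1(X_i)-f_2(X_i)\big)^2 .$$

Put

$$\aleph=\frac sp,\qquad \beta=\begin{cases}\aleph&\text{(Hölder)}\\ \aleph-\frac12&\text{(Sobolev)}\end{cases},\qquad \kappa=\frac{\beta}{2\beta+1}.$$

Theorem 3.2 of [1] states, under conditions on the kernel and the design, that a Gaussian process likelihood ratio test detects breaks with $\mathfrak B_n\gg(\log n/n)^\kappa$. This is the rate of estimation in the sup-norm. Two samples on a common regular grid can be compared at Ingster's faster rate $n^{-2\aleph/(4\aleph+1)}$ [10], so one may suspect that $\kappa$ is an artifact of the proof. We find out what is possible when nothing is assumed about the design.

Some locations have to be given up. If $X_i=x$ before $\tau$ and $X_i=x'\ne x$ afterwards, a break of constant size is indistinguishable from $\mathbb H_0$. However, no design can be this hostile at many locations. Let each decision use the last $m$ observations, and let the alarm be due within $d$ observations of the break, where $n\le d\le m\le N$. Write $L=\log N$. We show that the threshold for the worst design, at all but a fixed fraction of locations, is of order $\min(r,1)$, where

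$$r=\Big(\frac nm\Big)^{\beta}+\min\left\{\Big(\frac Ld\Big)^{\kappa},\ \sqrt{\frac Ln}+\left[\Big(\frac L{n^2}\Big)^{\aleph}\Big(\frac nd\Big)^{\beta}\right]^{\frac1{4\aleph+1}}\right\}.\tag{1.1}$$

This has the following consequences.

- No test beats $(\log N/N)^\kappa$ uniformly over designs, even if it uses all the data, the best window, and may fail at most locations.
- For $n\le N^{2\kappa}$ that rate is attained at most locations of *every* design, with no overlap condition.
- A test whose memory is comparable to $n$ can miss breaks of constant size at every location.
- With long memory, waiting helps. In the Hölder case the last term of (1.1) is Ingster's rate at sample size $\sqrt{nd}$, up to a logarithm.

We know of no earlier guarantee for this problem that covers every design, and of no matching lower bound. The tools come from several places. The lower bound places the bump alternatives of [10, 11] on specially ordered designs. The test uses Donoho's optimal linear estimates [4] and, in the Sobolev case, the information gain of [15]. The count of bad locations adapts the eluder dimension and the list argument of Russo and Van Roy [14]. That dimension was bounded for univariate classes of integer smoothness in [7], and related to information gain for Hilbert balls in [9]. We need its exact order for every $p$ and $s$, and obtain it by a porosity argument. Guarantees for a worst-case sequence at a typical time also appear in selective prediction [5].

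Section 2 describes the test and Section 3 states the results. The proofs are in the appendices.

## 2 The approach

For an index set $I$ write $y_I=(y_i)_{i\in I}$ and $f_I=(f(X_i))_{i\in I}$. Abbreviate

$$a=\sqrt{L/n},\qquad b=(n/d)^\beta,\qquad w=\big[(L/n^2)^\aleph\,b\big]^{1/(4\aleph+1)},\qquad \Lambda=12L.$$

Thus $r=(n/m)^\beta+r_+$, where $r_+=\min\{(L/d)^\kappa,a+w\}$.

A *location* is an integer $\tau\in[1,N-n+1]$. Put $m_0=\lfloor m/2\rfloor$ and $d_0=\min(d,m_0)$. If $n>m_0$, no alarm is ever raised. Otherwise each location has a past and a future,

$$I^-=[\tau-m_0,\tau)\cap[1,N],\qquad I^+=[\tau,\tau+d_0)\cap[1,N].$$

We estimate the regression function on $W=W_\tau\subset I^+$ from each side and compare the two estimates.

The uncertainty that the points of $I$ leave at $x$ is measured by

$$\omega(x\mid I,\lambda)=\max\{f(x): f\in\mathcal F,\ \|f_I\|^2\le\lambda\},\qquad\lambda>0.$$

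It does not increase when $I$ grows. By Lemma D.1 there are *optimal weights* $v\in\mathbb R^I$ with

$$\sup_{f\in\mathcal F}|f(x)-\langle v,f_I\rangle|+\sqrt\lambda\,\|v\|\le\omega(x\mid I,\lambda).\tag{2.1}$$

**Estimate from the past.** For $i\in W$ let $z_i=\langle v_i,y_{I^-}\rangle$, where $v_i$ is optimal for $(X_i,I^-,\Lambda)$. Put

$$\Omega_-^2=\sum_{i\in W}\omega(X_i\mid I^-,\Lambda)^2.$$

**Estimate from the future.** This is $Vy_{I^+}$, with the matrix $V$ chosen as follows.

- **(V1)** If $(L/d)^\kappa\le a+w$, the rows of $V$ are optimal for $(X_i,I^+,\lambda)$, $i\in W$, with $\lambda=\Lambda$.
- **(V2)** Otherwise, in the Hölder case, we do the same with $\lambda=d\,w^{1/\kappa}$.
- **(V3)** Otherwise, in the Sobolev case, $V$ is the Gaussian process smoother of Lemma D.2 with $\lambda=nw^2$.

Put

$$\Omega_+=\sup_{f\in\mathcal F}\|Vf_{I^+}-f_W\|,\qquad \nu=\|V\|_F^2,\qquad H=\min\{\nu\Lambda,\ \sqrt{\nu\Lambda}+\Lambda\}.$$

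In directions where $V$ amplifies the noise we use the raw responses instead. Let $\Pi$ project onto the eigenvectors of $VV^T$ with eigenvalues above $1$, and define $\tilde V$ by

$$\tilde Vy_{I^+}=\Pi y_W+(\mathrm{Id}-\Pi)Vy_{I^+}.$$

**The statistic.** Estimate the noise variance by $\hat\sigma^2=\|Ry_W\|^2/\operatorname{rank}R$, where $R$ is the projector of Lemma E.1(c). Define

$$S_\tau=\|\tilde Vy_{I^+}-z\|^2-\hat\sigma^2\|\tilde V\|_F^2 .$$

An alarm is raised at time $\max I^+$ if

$$S_\tau>\tfrac32(\Omega_-+\Omega_+)^2+C_1H,\tag{2.2}$$

where $C_1$ is the constant in (B.1). This decision uses only the last $m$ observations.

**Remark 2.1.** The critical level depends on the design. It is large where the past says little about the window, so the test abstains there. The main work is to show that this is rare for every design.

## 3 Theoretical results

Section 3.2 gives the lower bound. Section 3.3 shows that the test of Section 2 attains it.

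### 3.1 Assumptions and definitions

**Assumption 3.1.** The $\varepsilon_i$ are i.i.d. and $\mathbb E e^{t\varepsilon_i}\le e^{t^2/2}$ for all real $t$. Their law and their variance $\sigma^2$ are unknown.

**Assumption 3.2.** For known $s$ and $A>0$, the class $\mathcal F$ is one of the following.

- *Hölder ball, $s\ge p/4$.* The partial derivatives of orders $0,\dots,\lceil s\rceil-1$ are bounded by $A$. Those of the top order are Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant $A$.
- *Sobolev ball, $s>p/2$.* The functions are the real series $f(x)=\sum_{k\in\mathbb Z^p}\hat f_ke^{2\pi\mathrm i\langle k,x\rangle}$ with $\sum_k(1+|k|)^{2s}|\hat f_k|^2\le A^2$.

Both classes are convex, symmetric and compact in $C([0,1]^p)$.

**Definition 3.1.** A *scheme with memory $m$* is a sequence of decisions $\phi_1,\dots,\phi_N\in\{0,1\}$, where $\phi_t$ is a function of the design and of the $y_i$ with $t-m<i\le t$. Its alarm time is $T=\min\{t:\phi_t=1\}$, with $\min\emptyset=\infty$. It has *level $\alpha$* if $\mathbb P(T\le N)\le\alpha$ throughout $\mathbb H_0$.

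Every test based on the whole sample is a scheme with memory $N$. Below, $c$ and $C$ are positive constants that depend only on $s,p,A$ and the fraction $\eta$. They may change from line to line.

### 3.2 Lower bound

**Theorem 3.1.** *Let Assumption 3.2 hold and let the noise be standard Gaussian. Fix $\alpha\in(0,1/2)$ and $\eta\in(0,1)$. For all sufficiently large $N$ and all $1\le n\le d\le m\le N$ there is a design with the following property. For every scheme with memory $m$ and level $\alpha$, at all but at most $\eta N$ locations $\tau$ there is a break from $f_1=0$ to some $f_2\in\mathcal F$ with*

$$\mathfrak B_n\ge c\min(r,1)\qquad\text{and}\qquad\mathbb P(T<\tau+d)\le2\alpha .$$

The proof is in Appendix A. The designs stay in one group of points for a while and then move to the next. For the first term of (1.1), they return to a group only after the scheme has forgotten it. For the second, they return only after the deadline.

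### 3.3 Sensitivity result

**Theorem 3.2.** *Let Assumptions 3.1 and 3.2 hold. Fix $\eta\in(0,1)$, and let $N\ge3$ and $1\le n\le d\le m\le N$. For every design, the scheme of Section 2 has memory $m$ and level $1/N$. Moreover, there is a set $\mathcal E$ of at most $\eta N$ locations, not depending on $f_1,f_2$ or the noise law, such that for all $\tau\notin\mathcal E$ and $f_1,f_2\in\mathcal F$*

$$\mathfrak B_n\ge Cr\quad\Longrightarrow\quad\mathbb P(T<\tau+d)\ge1-1/N .$$

The proof is in Appendix B. Concentration inequalities reduce it to bounding the critical level (2.2) at most locations. This rests on Lemma C.1, which limits how often any sequence can reach a point where a function of the class is undetermined by its earlier values.

To read (1.1), note the identities

$$(L/d)^\kappa=a\,(b/a)^{\frac1{2\beta+1}},\qquad w=a\,\big(bL^{-\aleph}/a\big)^{\frac1{4\aleph+1}},\qquad n^2w^4=L\,(b/w)^{1/\aleph}.\tag{3.1}$$

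They show that $r_+=(L/d)^\kappa$ if $b\le a$, and that $\max(a,w)\le r_+\le a+w$ if $b\ge a$.

**Corollary 3.1.** *Under the assumptions of Theorem 3.2, the rate $r$ has the following form at the two extreme delays.*

*(i) If $d=m$, then*

$$r\asymp(n/m)^\beta+(\log N/m)^\kappa .$$

*Waiting longer does not help: the breaks of Theorem 3.1 then satisfy $\mathbb P(T\le N)\le3\alpha$.*

*(ii) If $d=n\ge L$, then*

$$r\asymp(n/m)^\beta+\sqrt{L/n}+\big(\sqrt L/n\big)^{2\aleph/(4\aleph+1)} .$$

*For the Hölder ball with $m=N$ and $d=n$, the minimum of $r$ over $n$ is of order $(\sqrt{\log N}/N)^{2s/(4s+3p)}$.*

*Proof.* Both displays follow from (3.1); in (i) use that $(L/m)^\kappa\le b$ when $b\ge a$. Decisions made at times $t\ge\tau+m$ see only post-break data, so together they raise an alarm with probability at most $\alpha$. The minimum in (ii) is attained, up to a constant, when $n^{4\aleph+3}\asymp LN^{4\aleph+1}$. ∎

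For the Hölder ball, ignoring logarithms, the threshold from $N$ observations is therefore as follows.

| Setting | Threshold |
|---|---|
| Two samples on a common regular grid [10] | $N^{-2s/(4s+p)}$ |
| Worst design, no deadline, best window | $N^{-2s/(4s+2p)}$ |
| Worst design, alarm by the end of the window, best window | $N^{-2s/(4s+3p)}$ |

**Remark 3.1.** Suppose $\log N\asymp\log n$. The rate $(\log n/n)^\kappa$ of [1] is attainable at most locations of every design if and only if $m\gtrsim n(n/\log n)^{1-2\kappa}$. With fixed critical levels, the test of [1] has memory equal to twice its widest window. With levels computed from a calibration sample, it is covered by the case $m=N$.

**Remark 3.2.** Theorem 3.1 does not contradict [1], which restricts the design through kernel matrices. In particular, its Assumption 3.4 bounds the norm of the prior covariance matrix of a window. For a continuous kernel with positive diagonal on a compact set, this forces the prior scale to be $O(1/n)$, because a fixed share of the points lies in one small ball. That is below the scales prescribed in [1], so we do not use the condition.

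**Remark 3.3.** In [1] the Hölder class is defined through basis coefficients. In the trigonometric basis the condition reads $\sum_k(1+|k|)^s|\hat f_k|\le A$. For $d=m$ and $s\ge p/4$, both theorems also hold for this class with $\beta=\aleph$; see the end of Appendix E.

**Remark 3.4.** Our scheme needs to know $\mathcal F$ and the sub-Gaussian constant. Random covariates independent of the noise are covered by conditioning, but lagged responses are not. The boundary $s=p/4$ is familiar from regression testing [8].

## A Proof of the lower bound

*Proof of Theorem 3.1.* We build one design for $(n/m)^\beta$ and one for $\min(r_+,1)$, and use the one whose term is larger. The points $x_{kj}$ and the constant $c_0$ come from Lemma E.1(b).

Both designs are described by integers $\ell,K,J$. Cut time into consecutive *runs* of length $\ell$. Assign the runs cyclically to the groups $k=1,\dots,K$. During a run of group $k$, let the design cycle through $x_{k1},\dots,x_{kJ}$.

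**Step 1: the memory term.** Take $\ell=\lceil n/2\rceil$, $J=1$ and $K=\lceil m/\ell\rceil+1\le4m/n$. Every window $W_\tau$ contains a complete run, say of group $k$. Let $f_2$ equal $c_0K^{-\beta}$ at $x_{k1}$ and vanish at the other design points. Then $\mathfrak B_n\ge c(n/m)^\beta$.

Runs of group $k$ are separated by at least $m$ indices. So each of them lies entirely before $\tau$ or entirely in $[\tau,N]$, and each decision sees at most one of them.

The decisions that see no post-break run of group $k$ have the same joint law as under $\mathbb H_0$ with $f=0$. The remaining decisions see no pre-break run of group $k$, so they have the same joint law as under $\mathbb H_0$ with $f=f_2$. Hence $\mathbb P(T\le N)\le2\alpha$ at every location.

Put $\delta=(1-2\kappa)/3$. Since $\kappa=\beta(1-2\kappa)$, we have $\delta\beta<(1-\delta)\kappa$. If $n>N^{1-\delta}$ and $N$ is large, then

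$$r_+\le(L/n)^\kappa\le N^{-\delta\beta}\le(n/m)^\beta,$$

and the proof is finished. From now on $n\le N^{1-\delta}$.

**Step 2: hiding a break until the deadline.** Let

$$\ell\ge n,\qquad K=\lceil d/\ell\rceil+1,\qquad J\le\ell,\qquad 0<h\le c_0K^{-\beta}J^{-\aleph}.\tag{A.1}$$

Attach to each $\tau$ a run containing at least half of $W_\tau$. Let $f_2$ take values $\pm h$ on the group of that run and vanish at the other design points. Then $\mathfrak B_n\ge h/\sqrt2$. Call $\tau$ *exposed* if $\mathbb P(T<\tau+d)>2\alpha$ for every choice of signs.

Let $\mathbb P_0$ be the law of pure noise. Let $\mathbb Q_\tau$ be the law obtained by drawing the signs independently and uniformly, and adding $f_2(X_i)$ to the noise only for those $i$ in the attached run that lie in $[\tau,\tau+d)$. This interval meets no other run of the same group. So on the observations before time $\tau+d$, the law $\mathbb Q_\tau$ is the average of the laws of our breaks. For exposed $\tau$ it follows that

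$$\mathbb Q_\tau(T\le N)\ge\mathbb Q_\tau(T<\tau+d)>2\alpha.$$

Write $d\mathbb Q_\tau/d\mathbb P_0=1+Z_\tau$. Then $\mathbb E_0[Z_\tau1\{T\le N\}]>\alpha$ for exposed $\tau$.

Let $n_j$ be the number of perturbed observations at the $j$-th point of the group. We have $\sum_jn_j\le\ell$ and $n_j\le2\ell/J$. Since $\cosh x\le\min(e^x,e^{x^2/2})$ for $x\ge0$,

$$1+\mathbb E_0Z_\tau^2=\prod_{j=1}^J\cosh(n_jh^2)\le e^{\chi},\qquad\chi:=\min\{\ell h^2,\ \ell^2h^4/J\}.$$

For every run attached to some exposed location, pick one such location. Under $\mathbb P_0$ the corresponding $Z_\tau$ are independent and centered, hence orthogonal. If there are $M$ of them, Bessel's inequality gives

$$M\alpha^2e^{-\chi}\le\mathbb P_0(T\le N)\le\alpha.$$

A run is attached to at most $2\ell$ locations, so at most $2\ell e^\chi/\alpha$ locations are exposed. This is at most $\eta N$ for large $N$, provided

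$$\ell\le N^{1-\delta}\qquad\text{and}\qquad\chi\le\delta L/2.\tag{A.2}$$

**Step 3: the parameters.** Let $c_1\le1$ be a small constant.

*Case $b\le a$.* This means $n\le\ell_0:=d^{2\kappa}L^{1-2\kappa}$. Take $\ell=\lceil\ell_0\rceil$, $J=1$ and $h=c_1\min\{1,(L/d)^\kappa\}$. Then $K\le3\max\{1,(d/L)^{1-2\kappa}\}$, which gives (A.1). Also $\chi\le2c_1^2L$ and $\ell\le2N^{2\kappa}L$.

*Case $b>a\ge w$.* Take $\ell=n$, $J=1$ and $h=c_1a$. Then $K\le3d/n$, so $K^{-\beta}\ge3^{-\beta}b$ and (A.1) holds. Also $\chi\le c_1^2L$.

*Case $b>a$ and $w>a$.* Take $\ell=n$, $J=\lceil(b/w)^{1/\aleph}\rceil$ and $h=c_1w$. By (3.1), $w\le b$, so $K^{-\beta}J^{-\aleph}\ge3^{-\beta}2^{-\aleph}w$. As $b\le1$ and $\aleph\ge1/4$,

$$(b/w)^{1/\aleph}=n^2w^4/L\le(n^2/L)^{1/(4\aleph+1)}\le n.$$

Thus $J\le\ell$ and (A.1) holds. Finally, $\chi\le c_1^4n^2w^4/J\le c_1^4L$.

In each case (A.2) holds for small $c_1$ and large $N$, and $h\ge\frac{c_1}2\min(r_+,1)$. ∎

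## B Proof of the sensitivity result

*Proof of Theorem 3.2.* If $n>m_0$ the level is zero, so Step 1 concerns $n\le m_0$.

**Step 1: concentration.** Fix $\tau$. Suppose that the break is at $\tau$, or that $\mathbb H_0$ holds, in which case put $f_1=f_2=f$.

By (2.1) and Lemma F.1, $\|z-(f_1)_W\|\le\Omega_-$ outside an event of probability $2ne^{-\Lambda/2}$. Moreover,

$$\tilde Vf_{I^+}-f_W=(\mathrm{Id}-\Pi)(Vf_{I^+}-f_W).$$

Hence, outside that event, the vector $\mu=\tilde V(f_2)_{I^+}-z$ satisfies

$$\|\mu-(f_2-f_1)_W\|\le\Omega:=\Omega_-+\Omega_+ .$$

The vector $\mu$ is independent of $\varepsilon_{I^+}$, and $\tilde Vy_{I^+}-z=\mu+\tilde V\varepsilon_{I^+}$.

The two summands defining $\tilde V$ have orthogonal ranges and operator norms at most $1$. So $\tilde\nu:=\|\tilde V\|_F^2$ is the sum of the eigenvalues of $VV^T$, each truncated at $1$. In particular $\tilde\nu\le\min(\nu,n)$. With $q=\min(1,\tilde\nu)$ we get

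$$\|\tilde V\|^2\le2q,\qquad\|\tilde V^T\tilde V\|_F^2\le2q\tilde\nu,\qquad\tilde\nu/n\le q.$$

Apply Lemma F.1 to two linear and two quadratic forms, and use $\|R(f_2)_W\|^2\le C\sqrt n$. Outside an event of probability $8e^{-\Lambda/2}$,

$$\begin{aligned}
2|\langle\mu,\tilde V\varepsilon_{I^+}\rangle|&\le2\sqrt{2q\Lambda}\,\|\mu\|\le\tfrac12\|\mu\|^2+4q\Lambda,\\
\big|\|\tilde V\varepsilon_{I^+}\|^2-\sigma^2\tilde\nu\big|&\le C\big(\sqrt{q\tilde\nu\Lambda}+q\Lambda\big),\\
\tilde\nu\,|\hat\sigma^2-\sigma^2|&\le C\,\frac{\tilde\nu}{n}\big(\sqrt{n\Lambda}+\Lambda\big)\le C\big(\sqrt{q\tilde\nu\Lambda}+q\Lambda\big).
\end{aligned}$$

Since $\sqrt{q\tilde\nu\Lambda}+q\Lambda\le2H$, there is $C_1=C_1(s,p,A)$ such that

$$\big|S_\tau-\|\mu\|^2\big|\le\tfrac12\|\mu\|^2+C_1H.\tag{B.1}$$

Under $\mathbb H_0$ we have $\|\mu\|\le\Omega$, so (2.2) fails. A union bound over $\tau$ bounds the level by $2N(N+4)N^{-6}\le1/N$.

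Under a break at $\tau$ we have $\|\mu\|\ge\sqrt n\,\mathfrak B_n-\Omega$. So (2.2) holds, with probability at least $1-1/N$, whenever

$$\sqrt n\,\mathfrak B_n>3\Omega+2\sqrt{C_1H}.$$

It remains to show that $\Omega_-^2+\Omega_+^2+H\le Cnr^2$ at all but $\eta N$ locations.

We may assume $n\le\eta m/24$. Otherwise $r$ is bounded below, and for large $C$ no break has $\mathfrak B_n\ge Cr$. Under this assumption $m_0\ge m/3$ and $d_0\ge\max(n,d/3)$.

**Step 2: the past.** Cut time into at most $2N/m_0$ blocks of length at most $m_0$. In each block, at most $n$ locations have windows that leave the block. Split the other locations by their residue modulo $n$.

Within a residue class the windows are disjoint, and the past of each contains all earlier ones. By Lemma C.3(a), the number of locations with $\Omega_-^2>nB^2$ is at most

$$\frac{2N}{m_0}\Big[n+CB^{-1/\beta}\big(n+\Lambda B^{-2}\big)\Big].\tag{B.2}$$

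The number $(L/m)^\kappa$ is at most $(L/d)^\kappa$. It is also a weighted geometric mean of $a$ and $(n/m)^\beta$. Hence it is at most $r$, and therefore

$$nr^{-1/\beta}\le m,\qquad Lr^{-2-1/\beta}\le m.$$

For $B$ a large multiple of $r$, the bound (B.2) is at most $\eta N/2$.

**Step 3: the future.** Define the *cost* of a location and a number $M$ as follows.

- In cases (V1) and (V2), the cost is $\sum_{i\in W}\omega(X_i\mid I^+,\lambda)^2$ and $M=Cd(\lambda/d)^{2\kappa}$.
- In case (V3), the cost is $t(W\mid I^+)$ from Lemma D.2 and $M=C(d/\lambda)^{1/(2\aleph)}$.

Cut time into at most $2N/d_0$ blocks of length at most $d_0$. If disjoint windows lie in one block, the future of each contains that window and all later ones. Apply Lemma C.3(b) or Lemma D.2 in reversed time. It shows that their total cost is at most $M$. The same lemmas bound the cost of any single location by $M$.

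Each block has $n$ residue classes and at most $n$ windows that leave it. So the costs of all locations sum to at most $12NnM/d$. By Markov's inequality, all but $\eta N/2$ locations have cost at most $CnM/d$. Consider such a location.

In case (V1), inequality (2.1) gives

$$\Omega_+^2+H\le\Omega_+^2+\Lambda\nu\le Cn(L/d)^{2\kappa}=Cnr_+^2.$$

In case (V2) it gives $\Omega_+^2+\lambda\nu\le Cnw^2$. Hence

$$\nu\le C\,\frac nd\,w^{-1/\aleph}=C(b/w)^{1/\aleph}.$$

In case (V3), Lemma D.2 gives $\Omega_+^2\le A^2nw^2$ and

$$\nu\le C\,\frac nd\Big(\frac d{nw^2}\Big)^{1/(2\aleph)}=C(b/w)^{1/\aleph}.$$

In the last two cases (3.1) yields $\sqrt{\nu\Lambda}\le Cnw^2$. Since $\Lambda=12na^2$, we again obtain $\Omega_+^2+H\le Cnr_+^2$.

Let $\mathcal E$ consist of the locations excluded in Steps 2 and 3. ∎

## C Counting unpredictable points

Let $D$ be the dimension of the space of polynomials of degree at most $\lceil s\rceil$ in $p$ variables. Put $\theta=1/(4D+1)$. Call a sequence $x_1,\dots,x_K$ *$u$-elusive* if there are $g_1,\dots,g_K\in\mathcal F$ with

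$$g_k(x_k)>u,\qquad|g_k(x_i)|\le\theta u\quad\text{for all }i<k.$$

**Lemma C.1.** *For every $u>0$, a $u$-elusive sequence has length at most $Cu^{-1/\beta}$.*

Counting separately in each small cube would lose a factor $\log(1/u)$. We show that a cube can hold many terms only if the sequence had left holes around it at many scales, and that few cubes have this property.

*Proof.* Let $A_0$ be the constant of Lemma E.1(a). We may assume $u<A_0$, since otherwise the sequence is empty.

On the unit cube, the Lipschitz constant of our polynomials is at most a constant times their sup-norm. So there is an integer $G\ge2$ with the following property. If a subset $S$ of a cube meets each of its $G^p$ congruent subcubes, then every such polynomial $P$ satisfies

$$\sup_{\text{cube}}|P|\le2\sup_S|P|.\tag{C.1}$$

Partition $[0,1]^p$ recursively, each cube into $G^p$ children. Stop at the first depth $j_0$ with $A_0G^{-j_0p\beta}\le\theta u$. There are $G^{j_0p}\le Cu^{-1/\beta}$ leaves.

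For a visited leaf $Q$, let $k(Q)$ be the time of its first visit. Let $j(Q)$ be the least $j\in\{1,\dots,j_0\}$ such that every child of the $j$-th ancestor of $Q$ contains one of $x_1,\dots,x_{k(Q)}$. If there is no such $j$, put $j(Q)=j_0+1$.

*Claim 1: a visited leaf $Q$ contains at most $Cj(Q)$ terms.*

Write $j=j(Q)$, and let $x_k\in Q$ with $k>k(Q)$. Suppose $j\le j_0$. On the $j$-th ancestor, $g_k$ is within $G^{jp\beta}\theta u$ of a polynomial. That polynomial is at most $2G^{jp\beta}\theta u$ in absolute value at the earlier terms lying in the ancestor. By (C.1),

$$\sup_Q|g_k|\le5G^{jp\beta}\theta u.$$

If $j=j_0+1$, the same bound follows from $\|g_k\|_\infty\le A_0$.

Let $P_k$ be a polynomial within $\theta u$ of $g_k$ on $Q$. Rescale $Q$ to the unit cube and write $P_k(x)=\langle\pi_k,e(x)\rangle$, where $e(x)\in\mathbb R^D$ is the vector of monomials. By equivalence of norms, $\|\pi_k\|_\infty\le2\theta u/\zeta$, where $\zeta=cG^{-jp\beta}\le1$.

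Consider the family consisting of the coordinate vectors multiplied by $\zeta$ and the vectors $e(x_i)$ with $i<k$ and $x_i\in Q$. The functional $\pi_k$ is at most $2\theta u$ in absolute value on each member. On the other hand,

$$\langle\pi_k,e(x_k)\rangle>(1-\theta)u=4D\theta u.$$

Expand $e(x_k)$ in a basis of largest absolute determinant drawn from the family (a barycentric spanner [2]). Some coefficient must exceed $2$ in absolute value. So adding $e(x_k)$ to the family more than doubles the largest determinant.

That determinant is always at least $\zeta^D$, and at most $D^{D/2}$ by Hadamard's inequality. Hence $Q$ contains at most $1+D\log_2(\sqrt D/\zeta)\le Cj$ terms.

*Claim 2: the sum of $j(Q)$ over visited leaves is at most $G^{(j_0+1)p}$.*

In each cube that is not a leaf, mark one child. Choose a child that is never visited if there is one, and otherwise the child whose first visit comes last.

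Suppose $Q$ lies in the marked child of its $j$-th ancestor. Then all children of that ancestor have been visited by time $k(Q)$, so $j(Q)\le j$. Thus a leaf with $j(Q)>j$ avoids the marked child in each of its first $j$ ancestors. There are at most $G^{j_0p}(1-G^{-p})^j$ such leaves. Summing over $j=0,\dots,j_0$ proves the claim.

The two claims give the lemma. ∎

The next lemma is a version of the list argument of [14] for points that arrive in batches.

**Lemma C.2.** *Let $E_1,\dots,E_K$ be disjoint sets of $q$ indices each. Suppose $\omega(X_i\mid E_1\cup\dots\cup E_{k-1},\lambda)>u$ for all $k$ and all $i\in E_k$. Then*

$$K\le Cu^{-1/\beta}\Big(1+\frac\lambda{qu^2}\Big).$$

*Proof.* Start with $q+\lceil\lambda/(\theta u)^2\rceil$ empty lists, and process $E_1,E_2,\dots$ in order. For $i\in E_k$, choose $g\in\mathcal F$ with $g(X_i)>u$ whose sum of squares over the earlier sets is at most $\lambda$.

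At most $\lambda/(\theta u)^2$ indices $i'$ in the earlier sets have $|g(X_{i'})|>\theta u$. Fewer than $q$ indices of $E_k$ have been placed. So some list contains no index of either kind, and we append $i$ to it.

Each list defines a $u$-elusive sequence, and together the lists hold $Kq$ indices. Apply Lemma C.1. ∎

**Lemma C.3.** *Let $W_1,\dots,W_K$ be disjoint index sets.*

*(a) Suppose $|W_k|=n$, $I_k\supset W_1\cup\dots\cup W_{k-1}$ and $\sum_{i\in W_k}\omega(X_i\mid I_k,\lambda)^2>nB^2$ for all $k$. Then*

$$K\le CB^{-1/\beta}\Big(1+\frac\lambda{nB^2}\Big).$$

*(b) Suppose $\sum_k|W_k|\le d$ and $I_k\supset W_1\cup\dots\cup W_k$ for all $k$. Then*

$$\sum_k\sum_{i\in W_k}\omega(X_i\mid I_k,\lambda)^2\le Cd(\lambda/d)^{2\kappa}.$$

*Proof.* For $i\in W_k$ write $\omega_i=\omega(X_i\mid I_k,\lambda)$.

(a) Put $u_j=2^{j-1}B$ for $j\ge0$. Then

$$\omega_i^2\le B^2/4+\sum_{j\ge0}4^jB^2\,1\{\omega_i>u_j\}.$$

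Since $\sum_{j\ge0}\frac1{3(j+1)^2}<\frac34$, for each $k$ there is a $j$ such that at least

$$q_j=\Big\lceil\frac{n4^{-j}}{3(j+1)^2}\Big\rceil$$

indices of $W_k$ have $\omega_i>u_j$.

Fix $j$ and keep $q_j$ such indices from each of the corresponding sets. Shrinking the conditioning set cannot decrease $\omega$, so Lemma C.2 applies. The number of these sets is at most

$$C(2^jB)^{-1/\beta}\Big(1+\frac{(j+1)^2\lambda}{nB^2}\Big).$$

Sum over $j$.

(b) Each $i\in W_k$ belongs to $I_k$, so $\omega_i\le\sqrt\lambda$. For $u<\sqrt\lambda$, Lemma C.2 with $q=1$ gives

$$\#\{i:\omega_i>u\}\le C\lambda u^{-2-1/\beta},$$

and for larger $u$ the set is empty. Hence, for any $u_0>0$,

$$\sum_i\omega_i^2=\int_0^\infty2u\,\#\{i:\omega_i>u\}\,\mathrm du\le d\,u_0^2+C\lambda u_0^{-1/\beta}.$$

Take $u_0=(\lambda/d)^\kappa$. ∎

## D Linear estimates

The first lemma is a form of Donoho's duality [4].

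**Lemma D.1.** *For all $x$, $I$ and $\lambda>0$ there is a vector $v$ satisfying (2.1).*

*Proof.* By symmetry of $\mathcal F$, the left side of (2.1) is the maximum of $f(x)+\langle v,\xi-f_I\rangle$ over $f\in\mathcal F$ and $\|\xi\|\le\sqrt\lambda$. This expression is affine in $v$ and in $(f,\xi)$, and $(f,\xi)$ ranges over a compact convex set. By the minimax theorem, the infimum over $v$ may be taken first. It equals $f(x)$ if $\xi=f_I$ and $-\infty$ otherwise, so the value is $\omega(x\mid I,\lambda)$. The left side of (2.1) is continuous and coercive in $v$, so its infimum is attained. ∎

The Sobolev ball is the ball of radius $A$ in the Hilbert space with reproducing kernel

$$\Gamma(x,x')=\sum_{k\in\mathbb Z^p}(1+|k|)^{-2s}\cos\big(2\pi\langle k,x-x'\rangle\big).$$

Let $\Phi_I:f\mapsto f_I$ be the evaluation operator on this space, and put $G_I=\lambda\,\mathrm{Id}+\Phi_I^*\Phi_I$. For $W\subset I$ define

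$$V=\Phi_WG_I^{-1}\Phi_I^*,\qquad t(W\mid I)=\operatorname{tr}\big(\Phi_WG_I^{-1}\Phi_W^*\big).$$

**Lemma D.2.** *In the Sobolev case, $\sup_{f\in\mathcal F}\|Vf_I-f_W\|\le A\sqrt\lambda$ and $\|V\|_F^2\le t(W\mid I)$. For sets $W_k,I_k$ as in Lemma C.3(b),*

$$\sum_kt(W_k\mid I_k)\le C(d/\lambda)^{1/(2\aleph)}.$$

*Proof.* We have $f_W-Vf_I=\lambda\Phi_WG_I^{-1}f$. Also $\|\Phi_WG_I^{-1/2}\|\le1$ and $\|G_I^{-1/2}\|\le\lambda^{-1/2}$. This gives the first bound. The second follows from $\Phi_I^*\Phi_I\preceq G_I$.

The quantity $t(W\mid I)$ does not increase with $I$, so we may take $I_k=W_1\cup\dots\cup W_k$. Put $\gamma(I)=\log\det(\mathrm{Id}+\Phi_I\Phi_I^*/\lambda)$. The inequality $x\le-\log(1-x)$ and the matrix determinant lemma give

$$t(W_k\mid I_k)\le-\log\det\big(\mathrm{Id}-\Phi_{W_k}G_{I_k}^{-1}\Phi_{W_k}^*\big)=\gamma(I_k)-\gamma(I_{k-1}).$$

So the sum is at most $\gamma(I_K)$.

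Consider the Gram matrix of $I_K$, whose trace is at most $Cd$. For an integer $l\ge0$, the frequencies with $\|k\|_\infty\le l$ contribute a matrix of rank at most $J=(2l+1)^p$. The other frequencies contribute a positive semidefinite matrix of trace at most $CdJ^{1-2\aleph}$. By Weyl's inequality, the $2J$-th largest eigenvalue is at most $CdJ^{-2\aleph}$. Hence the $j$-th is at most $Cdj^{-2\aleph}$ for every $j$. As $\aleph>1/2$,

$$\gamma(I_K)\le\int_0^\infty\log\Big(1+\frac{Cd}{\lambda x^{2\aleph}}\Big)\mathrm dx\le C(d/\lambda)^{1/(2\aleph)}.\qquad∎$$

## E Properties of the function classes

**Lemma E.1.** *Under Assumption 3.2 there are positive constants $A_0,c_0,C$, depending only on $s,p,A$, with the following properties.*

*(a) Every $f\in\mathcal F$ has $\|f\|_\infty\le A_0$. On every cube of side $h$ in $[0,1]^p$, it is within $A_0h^{p\beta}$ of a polynomial of degree at most $\lceil s\rceil$.*

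*(b) For all integers $K,J\ge1$ there are distinct points $x_{kj}$, $k\le K$, $j\le J$, with the following property. For each $k$, any values of modulus at most $c_0K^{-\beta}J^{-\aleph}$ at $x_{k1},\dots,x_{kJ}$ are taken by some $f\in\mathcal F$ that vanishes at all the other points.*

*(c) For every set $W$ of $n$ indices there is an orthogonal projector $R$ on $\mathbb R^W$, of rank at least $n/2$, with $\|Rf_W\|^2\le C\sqrt n$ for all $f\in\mathcal F$.*

*Proof.* (a) In the Hölder case this is Taylor's theorem. In the Sobolev case the Cauchy–Schwarz inequality gives

$$\sum_{2^j\le1+|k|<2^{j+1}}|\hat f_k|\le C2^{-jp\beta}.\tag{E.1}$$

So $f$ is bounded, and the terms with $1+|k|>1/h$ contribute at most $Ch^{p\beta}$. Replace each remaining term by its Taylor polynomial of degree $\lceil s\rceil$. The total error is at most

$$C\sum_{1+|k|\le1/h}|\hat f_k|(|k|h)^{\lceil s\rceil+1}\le Ch^{p\beta}.$$

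(b) Let $M=\lceil(KJ)^{1/p}\rceil$. Choose the points among the centers of the $M^p$ grid cubes of side $1/M$. Fix a smooth function $\psi$ supported in $[-1/4,1/4]^p$ with $\psi(0)=1$. For $|h_j|\le h$ put

$$f(x)=\sum_{j=1}^Jh_j\psi\big(M(x-x_{kj})\big).$$

The supports are disjoint, so the Hölder norm is at most $ChM^s\le Ch(KJ)^\aleph$.

The squared Sobolev norm of integer order $l$ is at most $C_lJh^2M^{2l-p}$. Hölder's inequality between the orders $0$ and $\lceil s\rceil$ extends this to order $s$. There the bound is at most $Ch^2K^{2\beta}J^{2\aleph}$.

(c) In the Hölder case take $R=\mathrm{Id}$ if $n<2D$. Otherwise use the grid with $\lfloor(n/2D)^{1/p}\rfloor$ cubes per side. Let $R$ project onto the orthogonal complement of the piecewise polynomials evaluated on $W$. Its rank is at least $n/2$, and (a) gives $\|Rf_W\|^2\le Cn^{1-2\aleph}\le C\sqrt n$.

In the Sobolev case the matrix $\Phi_W\Phi_W^*$ has trace at most $Cn$. So its $\lceil n/2\rceil$ smallest eigenvalues are at most $C$. Let $R$ project onto the corresponding eigenvectors. Then $\|Rf_W\|^2\le C$. ∎

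*The class of Remark 3.3.* This class is compact, convex and symmetric, and it satisfies (E.1) with $\beta=\aleph$. So (a) holds, and (c) follows as in the Hölder case. The proof of Theorem 3.2, with (V1) and (V2), needs nothing else.

A single bump has $|\hat f_k|\le hM^{-p}|\hat\psi(k/M)|$. Hence $\sum_k(1+|k|)^s|\hat f_k|\le ChM^s$, and (b) holds for $J=1$. This suffices for Theorem 3.1 when $d=m$. Indeed, the case $b\le a$ uses only $J=1$. If $b>a$, then $r_+\le b=(n/m)^\beta$ and Step 1 of Appendix A is enough.

## F Concentration inequalities

The first bound below is Chernoff's. The second is the Hanson–Wright inequality [6], in the form of Theorem 1.1 of [13].

**Lemma F.1.** *Under Assumption 3.1 there is an absolute constant $C$ such that, for every vector $v$, square matrix $M$ and $\Lambda>0$,*

$$\mathbb P\big(|\langle v,\varepsilon\rangle|>\sqrt\Lambda\,\|v\|\big)\le2e^{-\Lambda/2},$$

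$$\mathbb P\Big(|\varepsilon^TM\varepsilon-\sigma^2\operatorname{tr}M|>C\big(\sqrt\Lambda\,\|M\|_F+\Lambda\|M\|\big)\Big)\le2e^{-\Lambda/2}.$$
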